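\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\def\norm#1{\|#1\|}
\def\bF#1{\|#1\|_F}
\def\BF#1{\|#1\|_F^2}

\title{On a short convergence proof for the momentum variants of the relaxed greedy randomized Kaczmarz method for $AXB=C$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum is a popular addition to Kaczmarz methods. Wu, Zhou, and Tian combined Polyak's and Nesterov's momentums with a relaxed greedy randomized Kaczmarz method for the consistent matrix equation $AXB=C$ and estimated the expected squared error. In this work, we replace their analysis with one use of the Pythagorean theorem, one triangle inequality, and a direct induction. No cross term is estimated, no expectation is taken, and no lemma on sequences is quoted. The resulting bounds hold for every run of the methods, and their convergence factors are at most the original ones. The original statements contain slips, and we give exact examples showing that the corrections made here are necessary.
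\end{abstract}

\section{Introduction}\label{sec:intro}

We are concerned with the consistent linear matrix equation
\begin{equation}\label{eq:AXB}
AXB=C,
\end{equation}
in which $A\in\mathbb{R}^{m\times n}$, $B\in\mathbb{R}^{n\times p}$, and $C\in\mathbb{R}^{m\times p}$ are given. Its solution of least Frobenius norm is $X^\ast=A^\dag CB^\dag$.

The Kaczmarz iteration enforces one scalar equation at a time. Strohmer and Vershynin \cite{SV} proved a linear rate when that equation is drawn at random, and Bai and Wu \cite{BW1,BW2} restricted the draw to equations with a large residual. Wu, Liu, and Zuo \cite{WLZ} carried this rule over to \eqref{eq:AXB}, obtaining the matrix equation relaxed greedy randomized Kaczmarz (ME-RGRK) method. Adding the momentum of Polyak \cite{Polyak} or of Nesterov \cite{Nesterov}, with step-size $0<\alpha<2$ and momentum parameter $\beta>0$, gives the PmRGRK and NmRGRK methods of Wu, Zhou, and Tian \cite{WZT}.

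Their main result concerns PmRGRK. Put
\begin{gather*}
\rho=\frac{\sigma_r^2(A)\sigma_r^2(B)}{\BF{A}\BF{B}}\in(0,1],\qquad
\tau_1=4+\alpha-\alpha\rho,\qquad \tau_2=\alpha(2-\alpha)\rho,\\
\gamma_1=1+3\beta+\beta^2-\alpha(2+\beta-\alpha)\rho,\qquad
\gamma_2=2\beta^2+(1+\alpha)\beta,
\end{gather*}
and let $q$ be the positive root of $q^2=\gamma_1q+\gamma_2$. Theorem 3.1 and Remark 3.1 of \cite{WZT}, read together with their proofs, assert that
\begin{equation}\label{eq:target}
\gamma_1+\gamma_2<1\quad\Longrightarrow\quad q<1\ \text{ and }\
\mathbb{E}\big[\BF{X^{(k+1)}-X^\ast}\big]\le q^k(1+q-\gamma_1)\BF{X^{(0)}-X^\ast}.
\end{equation}
The printed statement differs from \eqref{eq:target} in two places.
\begin{enumerate}
\item[(a)] Its prefactor is $q-\gamma_1$, although the lemma invoked in the proof gives $1+q-\gamma_1$. With the printed prefactor, the estimate is false; see Example \ref{ex:scalar}.
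\item[(b)] Its range for $\beta$ is $3\beta^2+\tau_1\beta+\tau_2<1$, which the proof identifies with $\gamma_1+\gamma_2<1$. In fact, $\gamma_1+\gamma_2=3\beta^2+\tau_1\beta+1-\tau_2$. On the printed range, the method need not converge; see Example \ref{ex:div}. The range in \eqref{eq:target} is the one given in the related work \cite[Remark 4.1]{WZW}.
\end{enumerate}
In this work, we prove \eqref{eq:target} with the smaller prefactor $1$ and without the expectation. We also show that this estimate remains valid on the whole printed range, where $q$ may exceed $1$. The same argument handles NmRGRK.

The proof in \cite{WZT} follows Loizou and Richt\'arik \cite{LR}. It expands the squared error, bounds each resulting term, and applies a lemma on three-term recurrences. The closest later analysis is that of Su et al.\ \cite{SHZX} for linear systems, which sharpens the constants by a four-term expansion and the same lemma. We borrow their observation that a greedy threshold makes expectations unnecessary. For a greedy tensor method, Li et al.\ \cite[Lemma 3.8]{LSSY} bound the squared error by Young's inequality, with a free parameter left to be chosen. Unsquared errors were used by Morshed and Noor-E-Alam \cite[Theorem 4.3]{MN}, who control the expected error and the expected displacement through a $2\times2$ system; see also \cite{MIN} for an update of Nesterov's type.

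Our convergence proof follows a single unsquared sequence. We collect all the terms containing the current error into one operator, as in the classical analysis of quadratic problems \cite{Polyak}. The Pythagorean theorem evaluates the effect of this operator exactly, and what remains is $\beta$ times the previous error.

Section \ref{sec:methods} recalls the methods and proves the one estimate that we need. Section \ref{sec:conv} contains the convergence theorems. The examples in Section \ref{sec:ex} justify the corrections and are not used in the proofs. Section \ref{sec:concl} concludes.

{\it Notation.} We write $[m]=\{1,\dots,m\}$. The $i$th row of $A$ is $a_i^T$ and the $j$th column of $B$ is $b_j$; as the methods require, these are nonzero. The symbols $M^\dag$ and $\sigma_r(M)$ stand for the pseudoinverse and the smallest nonzero singular value of $M$. Orthogonality of matrices refers to the Frobenius inner product. Finally, $H^{(k)}=X^{(k)}-X^\ast$ and $h_k=\bF{H^{(k)}}$.

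\section{The ME-RGRK method and its momentum variants}\label{sec:methods}

We keep the hypotheses of \cite{WZT} throughout. The equation \eqref{eq:AXB} is consistent, $0<\alpha<2$, $\beta>0$, and $\mathrm{vec}(X^{(0)})$ lies in the column space of $B\otimes A^T$. The last condition says that $X^{(0)}$ belongs to
\[
\mathcal{S}=\{A^TZB^T : Z\in\mathbb{R}^{m\times p}\}.
\]

\subsection{The ME-RGRK method}

Let $R^{(k)}=C-AX^{(k)}B$, and define the losses $W^{(k)}_{i,j}=|R^{(k)}_{i,j}|^2/(\norm{a_i}^2\norm{b_j}^2)$ for $i\in[m]$ and $j\in[p]$. Given $\theta\in[0,1]$, the pair $(i_k,j_k)$ is drawn, with arbitrary probabilities, from
\[
\Delta_k=\left\{(i,j)\ \middle|\ W^{(k)}_{i,j}\ge\theta\max_{i',j'}W^{(k)}_{i',j'}+(1-\theta)\frac{\BF{R^{(k)}}}{\BF{A}\BF{B}}\right\}.
\]
The ME-RGRK update is
\[
X^{(k+1)}=X^{(k)}+G^{(k)}\quad\text{with}\quad
G^{(k)}=\frac{R^{(k)}_{i_k,j_k}}{\norm{a_{i_k}}^2\norm{b_{j_k}}^2}\,a_{i_k}b_{j_k}^T.
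\]
Let $P_k$ be the orthogonal projection of $\mathbb{R}^{n\times n}$ onto the line spanned by $a_{i_k}b_{j_k}^T$. Since $R^{(k)}_{i,j}=-\langle H^{(k)},a_ib_j^T\rangle_F$, we have
\begin{equation}\label{eq:proj}
G^{(k)}=-P_kH^{(k)}\quad\text{and}\quad \BF{P_kH^{(k)}}=W^{(k)}_{i_k,j_k}.
\end{equation}

\subsection{The PmRGRK and NmRGRK methods}

Both variants form $G^{(k)}$ from $X^{(k)}$ in the same way. The PmRGRK method starts from $X^{(1)}=X^{(0)}$ and sets
\begin{equation}\label{eq:Pm}
X^{(k+1)}=X^{(k)}+\alpha G^{(k)}+\beta(X^{(k)}-X^{(k-1)}),\qquad k\ge1.
\end{equation}
The NmRGRK method starts from $Y^{(0)}=X^{(0)}$ and sets
\begin{equation}\label{eq:Nm}
Y^{(k+1)}=X^{(k)}+\alpha G^{(k)},\qquad X^{(k+1)}=Y^{(k+1)}+\beta(Y^{(k+1)}-Y^{(k)}),\qquad k\ge0.
\end{equation}
By a {\it run}, we mean the iterates produced by any sequence of choices $(i_k,j_k)\in\Delta_k$.

\begin{proposition}\label{prop:step}
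At each step of any run of either method, and for every $c\ge1$,
\[
\bF{(cI-\alpha P_k)H^{(k)}}\le\varphi(c)\,h_k,\quad\text{where}\quad
\varphi(c)=\sqrt{c^2-\alpha(2c-\alpha)\rho}.
\]
\end{proposition}

\begin{proof}
The subspace $\mathcal{S}$ contains $X^{(0)}$, $X^\ast$, and every $a_ib_j^T$, hence also $H^{(k)}$. Thus the columns of $H^{(k)}$ lie in the range of $A^T$ and its rows lie in the range of $B$, so that
$\bF{R^{(k)}}=\bF{AH^{(k)}B}\ge\sigma_r(A)\sigma_r(B)h_k$.
The fraction in the definition of $\Delta_k$ is the mean of the losses with weights proportional to $\norm{a_i}^2\norm{b_j}^2$, so it is at most their maximum. Therefore $\Delta_k$ is nonempty and, by \eqref{eq:proj},
\[
\BF{P_kH^{(k)}}\ge\frac{\BF{R^{(k)}}}{\BF{A}\BF{B}}\ge\rho h_k^2.
\]
Since $2c>\alpha$, the Pythagorean theorem gives
\[
\BF{(cI-\alpha P_k)H^{(k)}}=c^2h_k^2-\alpha(2c-\alpha)\BF{P_kH^{(k)}}\le\varphi(c)^2h_k^2.
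\]
The radicand defining $\varphi(c)$ equals $(1-\rho)c^2+\rho(c-\alpha)^2$ and is thus nonnegative.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

We begin with Polyak's momentum.

\begin{theorem}\label{thm:Pm}
Let $\phi=\varphi(1+\beta)$, and let $\lambda$ be the positive root of $\lambda^2=\phi\lambda+\beta$. Then every run of PmRGRK satisfies
\begin{equation}\label{eq:main}
\bF{X^{(k+1)}-X^\ast}\le\lambda^k\bF{X^{(0)}-X^\ast},\qquad k\ge0.
\end{equation}
Moreover, $\lambda^2\le q$ whenever $q\le1+\alpha$. In particular, \eqref{eq:target} holds.
\end{theorem}

\begin{proof}
By \eqref{eq:proj} and \eqref{eq:Pm},
\[
H^{(k+1)}=\big((1+\beta)I-\alpha P_k\big)H^{(k)}-\beta H^{(k-1)}.
\]
The triangle inequality and Proposition \ref{prop:step} yield
\[
h_{k+1}\le\phi h_k+\beta h_{k-1},\qquad k\ge1.
\]
The sequence $\lambda^{k-1}h_0$ satisfies this recurrence with equality, so the bound $h_k\le\lambda^{k-1}h_0$ passes from two consecutive indices to all later ones. If $\lambda\le1$, it holds for $k=0,1$. If $\lambda>1$, it holds for $k=1,2$, because the first step has no momentum and $h_2\le\varphi(1)h_1\le h_0$. This proves \eqref{eq:main}.

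Next, $\lambda^2=\phi\lambda+\beta\le(\phi^2+\lambda^2)/2+\beta$. Hence, if $q\le1+\alpha$,
\[
\lambda^2\le\phi^2+2\beta=\gamma_1+\beta-\alpha\beta\rho\le\gamma_1+\frac{\gamma_2}{q}=q.
\]
Finally, $\gamma_1+\gamma_2<1$ is equivalent to $q<1$, and $q>\gamma_1$. Squaring \eqref{eq:main} therefore gives \eqref{eq:target}.
\end{proof}

This completes the convergence proof. For $q\ge1$ the estimate no longer expresses convergence, but we include that case so that no parameter admitted in \cite{WZT} is left out.

\begin{corollary}\label{cor:all}
If $\beta\le1/4$, then every run of PmRGRK satisfies $h_{k+1}^2\le q^kh_0^2$ for all $k\ge0$. This covers both the printed range and the range in \eqref{eq:target}.
\end{corollary}

\begin{proof}
Both ranges force $4\beta\le\tau_1\beta<1$. By Theorem \ref{thm:Pm}, we may assume $q>1+\alpha$. As in \cite{MN}, consider $d_k=\bF{X^{(k)}-X^{(k-1)}}$. From \eqref{eq:Pm}, $h_{k+1}\le h_k+\beta d_k$ and $d_{k+1}\le\alpha h_k+\beta d_k$, so
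\[
3h_{k+1}+d_{k+1}\le(1+\alpha/3)(3h_k+d_k).
\]
The claim follows from $d_1=0$ and $(1+\alpha/3)^2\le1+\alpha<q$.
\end{proof}

\begin{remark}\label{rem:range}
We have $\lambda<1$ exactly when $\phi<1-\beta$. After squaring, this becomes
\begin{equation}\label{eq:range}
\beta<\frac{\alpha(2-\alpha)\rho}{4-2\alpha\rho},
\end{equation}
where the right-hand side is at most $\alpha\rho/2<1$. This range is strictly larger than the one in \eqref{eq:target}, which forces $\beta<\alpha(2-\alpha)\rho/4$.
\end{remark}

\begin{remark}
The short proof loses nothing against the later analyses of the squared error. For $\alpha<1+\beta$, Su et al.\ \cite[Theorem 3.2]{SHZX} obtain \eqref{eq:target} for linear systems, without the expectation and with $\gamma_1,\gamma_2$ replaced by
\[
\widehat\gamma_1=(1+\beta)(1+2\beta)-\alpha(2+3\beta-\alpha)\rho,\qquad \widehat\gamma_2=\beta(1+2\beta).
\]
Here $\widehat\gamma_1-\frac{1+2\beta}{1+\beta}\phi^2=\alpha\beta\rho\big(1-\frac{\alpha}{1+\beta}\big)>0$. By the Cauchy--Schwarz inequality,
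\[
\lambda^4=(\phi\lambda+\beta)^2\le(1+2\beta)\Big(\frac{\phi^2\lambda^2}{1+\beta}+\beta\Big)\le\widehat\gamma_1\lambda^2+\widehat\gamma_2,
\]
so $\lambda^2$ is at most their factor.

With $s=\varphi(1)$, the argument of \cite[Lemma 3.8]{LSSY} gives two coefficients whose sum is $(1+\eta)s^2+4(1+1/\eta)\beta^2\ge(s+2\beta)^2$, where $\eta>0$ is free. It therefore requires $s+2\beta<1$. This condition implies \eqref{eq:range}, since $1-\alpha\rho\le s$ and so $\phi^2=s^2+2\beta(1-\alpha\rho)+\beta^2\le(s+\beta)^2$.
\end{remark}

We next treat Nesterov's momentum. The constants of \cite[Theorem 3.2]{WZT} are
\[
\gamma_3=2(1+\beta)^2s^2,\qquad \gamma_4=2\beta^2s^2,\qquad\text{with}\quad s=\varphi(1)=\sqrt{1-\alpha(2-\alpha)\rho},
\]
and its convergence factor is the largest root $q_N$ of $t^2=\gamma_3t+\gamma_4$. The range printed there is empty, as it involves $\sqrt{2\tau_3-1}$ with $\tau_3=1/(2+2\tau_2)<1/2$. The condition used in its proof is $\gamma_3+\gamma_4<1$.

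\begin{theorem}\label{thm:Nm}
Suppose that $(1+2\beta)s<1$, which is the case if $\gamma_3+\gamma_4<1$. Let $\nu$ be the largest root of $\nu^2=(1+\beta)s\nu+\beta s$. Then $\nu<1$, $\nu^2\le q_N$, and every run of NmRGRK satisfies
\[
\bF{X^{(k+1)}-X^\ast}\le\nu^k\max\{h_0,h_1\},\qquad k\ge0.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:proj} and \eqref{eq:Nm}, for $k\ge1$,
\[
H^{(k+1)}=(1+\beta)(I-\alpha P_k)H^{(k)}-\beta(I-\alpha P_{k-1})H^{(k-1)}.
\]
Hence $h_{k+1}\le(1+\beta)sh_k+\beta sh_{k-1}$. If $s=0$, the error vanishes from the second step on. Otherwise $0<\nu<1$, since the two coefficients have sum less than $1$. The bound $h_k\le\nu^{k-1}\max\{h_0,h_1\}$ then holds for $k=0,1$, and for all $k$ by induction. Lastly, $(x+y)^2\le2x^2+2y^2$ gives $(1+2\beta)^2s^2\le\gamma_3+\gamma_4$ and $\nu^4\le\gamma_3\nu^2+\gamma_4$. The latter implies $\nu^2\le q_N$.
\end{proof}

\begin{remark}
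Since $H^{(1)}=(I-\alpha(1+\beta)P_0)H^{(0)}$, the maximum in Theorem \ref{thm:Nm} equals $h_0$ whenever $\alpha(1+\beta)\le2$. This is automatic if $A$ or $B$ has rank at least two. Indeed, then $\rho\le1/2$, so $s^2\ge\alpha^2/4+(1-\alpha/2)^2$ and $\alpha(1+\beta)\le2s(1+\beta)<2$. When both ranks are one, the maximum cannot be dropped; see Example \ref{ex:scalar}.

The condition $\gamma_3+\gamma_4<1$ forces $\rho>1/2$, and hence can hold only when both ranks are one. Theorem \ref{thm:Nm} provides a nonempty range of $\beta$ for all $A$ and $B$.
\end{remark}

\section{Illustrative examples}\label{sec:ex}

In both examples, $C=0$ and $X^\ast=0$, and the iterates depend neither on $\theta$ nor on the selection probabilities.

\begin{example}\label{ex:scalar}
Let $m=n=p=1$ and $A=B=X^{(0)}=1$, so that $\rho=1$.

For PmRGRK, take $(\alpha,\beta)=(0.5,0.05)$, which lies in both ranges of Section \ref{sec:intro}. Then $h_2^2=0.25$, whereas the printed bound for $k=1$ is $q(q-\gamma_1)=\gamma_2=0.08$. So the prefactor must be corrected.

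For NmRGRK, take $(\alpha,\beta)=(0.95,9)$. Then $\gamma_3+\gamma_4=0.905$, so $q_N^k(1+q_N-\gamma_3)h_0^2<2$ for all $k$. However, $X^{(1)}=-8.5$ and $X^{(2)}=-4.7$. Thus, even with the corrected prefactor, the estimate must take $h_1$ into account.
\end{example}

Polyak's method is known to cycle on some nonquadratic problems \cite{LRP}. In the next example, convergence fails because the greedy rule alternates between two equations.

\begin{example}\label{ex:div}
Let $0<\beta<1$ and $2(1+\beta^2)/(1+\beta)\le\alpha<2$, and apply PmRGRK with
\[
A=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad
B=\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad
X^{(0)}=X^{(1)}=\begin{pmatrix}1&0\\ \alpha/2&0\end{pmatrix}\in\mathcal{S}.
\]
Here $\rho=1/2$, and the second column of $X^{(k)}$ stays zero. If the first column is $(x_k,y_k)^T$, the losses are $x_k^2$ and $y_k^2$, with equal weights. When they differ, only the larger one can be selected.

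Define $z_{-1}=z_0=1$ and, for $k\ge0$,
\[
z_{k+1}=\begin{cases}(1+\beta)z_k-\beta z_{k-1},&k\text{ even},\\
(1+\beta-\alpha)z_k-\beta z_{k-1},&k\text{ odd}.\end{cases}
\]
Put $\omega=(1-\beta)/(1+\beta)$. The lower bound on $\alpha$ is equivalent to $\alpha-1-\beta+\beta\omega\ge\omega$. We claim that the ratios $r_k=z_k/z_{k-1}$, $k\ge1$, satisfy
\begin{equation}\label{eq:ratios}
1\le r_k\le1/\omega\quad(k\text{ odd}),\qquad \omega\le-r_k\le\alpha-1\quad(k\text{ even}).
\end{equation}
Indeed, $r_1=1$. If the claim holds at an odd $k$, then $-r_{k+1}=\alpha-1-\beta+\beta/r_k$ lies in $[\omega,\alpha-1]$. If it holds at an even $k$, then $r_{k+1}=1+\beta+\beta/|r_k|$ lies in $[1,1/\omega]$.

Since $\alpha-1<\alpha/2<1$, induction using \eqref{eq:ratios} shows that the method selects the first coordinate at odd $k$ and the second at even $k$, and that $(x_k,y_k)=(z_k,\alpha z_{k-1}/2)$. For even $k\ge2$,
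\[
|z_{k+1}/z_{k-1}|=(1+\beta)|r_k|+\beta\ge(1+\beta)\omega+\beta=1.
\]
Hence $|x_k|\ge1$ for every odd $k$, and the iterates do not converge to $X^\ast$.

The pair $(\alpha,\beta)=(1.9,0.1)$ meets the conditions of this example, and $3\beta^2+\tau_1\beta+\tau_2=0.62<1$. So the printed range does not guarantee convergence.
\end{example}

\section{Conclusions}\label{sec:concl}

The convergence theorems for PmRGRK and NmRGRK, with their necessary corrections, follow from one estimate for $cI-\alpha P_k$ and the triangle inequality. The bounds so obtained hold for every run and on larger ranges of the momentum parameter. We close with two comments.

(1) The range \eqref{eq:range} cannot be enlarged by a constant factor in general. For $\rho=1/2$ and $\alpha=2-\varepsilon$, its endpoint is $\varepsilon/2+O(\varepsilon^2)$. Example \ref{ex:div} applies as soon as $2\beta(1-\beta)/(1+\beta)\ge\varepsilon$, which first happens at $\beta=\varepsilon/2+O(\varepsilon^2)$.

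(2) Like the estimates in \cite{SHZX,WZT}, ours establish convergence in the presence of momentum. They do not explain the speed-up observed in the experiments of those papers.

\end{document}
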